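# Smoothness in Place of Feedback: A Sharp Threshold for Learning-Based Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilizing feedback makes it possible to optimize a trajectory of an unknown, unstable nonlinear system with sample complexity polynomial in the horizon. This paper studies systems for which no such feedback need exist, because the state must be steered long in advance. Suppose that the dynamics are $C^r$ and that perturbations grow by a factor of at most $\Lambda$ per step. Suppose also that any small change of state can be produced by a maneuver which shrinks by a factor $\lambda$ per step backward in time. We show that if $\Lambda\le\lambda^r$, a Jacobian stationary point can be found from polynomially many noisy open-loop rollouts. If $\Lambda>\lambda^r$, exponentially many are needed in the worst case. This holds even in dimension four, with exponentially small noise, and for dynamics exponentially close to a known linear system.

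## 1 Introduction

Trajectory optimizers such as $\mathtt{iLQR}$ (Li and Todorov, 2004) improve a plan using a local model of the dynamics. On an unstable system the model's errors compound exponentially, and the usual remedy is feedback. Pfrommer et al. (2023) proved that this remedy works when the model is learned. Their algorithm fits linear models to noisy rollouts, synthesizes stabilizing gains, and reaches an approximate *Jacobian stationary point* ($\mathtt{JSP}$). Its sample complexity is polynomial in the horizon and in a Riccati cost-to-go, and exponential in the time needed to steer the state.

Some systems must be steered far in advance. A billiard shot is determined when the ball is struck, and no later action corrects it. When such an unactuated phase is unstable, the cost-to-go is exponential in the horizon, and the steering time is the horizon itself. Yet steering is cheap, since instability lets a tiny early adjustment produce a large late effect. The definition of a $\mathtt{JSP}$ also makes no reference to feedback. This suggests a question: *when can a $\mathtt{JSP}$ be learned efficiently if no feedback stabilizes the system?*

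**Contributions.** The answer depends on the smoothness $r$, the growth rate $\Lambda$ of perturbations, and the rate $\lambda$ at which steering maneuvers fade into the past. Let $K$ be the horizon.

1. If $\Lambda\le\lambda^r$, an $\epsilon$-$\mathtt{JSP}$ can be found from $\widetilde O(\mathrm{poly}(K)\,\epsilon^{-3})$ noisy open-loop rollouts (Theorem 1). Neither stabilizability nor a stable initial trajectory is assumed. The algorithm fits local polynomial models of degree $r-1$.

2. If $\Lambda>\lambda^r$, every algorithm needs $e^{\Omega(K)}$ rollouts in the worst case, with all other problem parameters constant (Theorem 2).

Thus for $C^2$ dynamics, learned linear models suffice up to $\Lambda=\lambda^2$, and no method is efficient beyond that point. Each further derivative moves the boundary by a factor of $\lambda$.

**Proof Techniques.** Our algorithm learns an approximate right inverse of the map from inputs to the state at time $k$, and extends it one step at a time. Each extension measures and cancels the first $r-1$ derivatives of the error. Only the $r$-th derivative is inherited, and it is multiplied by about $\Lambda/\lambda^r$.

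For the lower bound, we use the fact that a coordinate of size $\eta$ can write a rough function of itself into a coordinate of size much less than $\eta^r$ without violating $C^r$ bounds. When $\Lambda>\lambda^r$, two coordinates can exchange these roles while both are below the noise level. This hides a hard search problem in the dynamics.

### 1.1 Related Work

The closest work is Pfrommer et al. (2023), from which we take the $\mathtt{JSP}$ criterion and the noisy rollout model. Roulet et al. (2019) analyze $\mathtt{iLQR}$-type methods with known dynamics. Eberhard et al. (2024) study open-loop reinforcement learning, and Gupta and Moore (2026) combine sampled models, multiple shooting and local feedback. Shinbrot et al. (1990) introduced the use of instability for cheap steering in chaotic systems. We know of no earlier bound polynomial in the horizon for the unstabilizable nonlinear systems covered here.

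For linear systems, Chen and Hazan (2021), Tsiamis et al. (2022) and Zeng et al. (2023) prove lower bounds exponential in the dimension. Simchowitz et al. (2025) prove exponential compounding of errors in imitation learning from fixed demonstrations. Our lower bound is in fixed dimension and allows adaptive experiments.

The ratio $\log\Lambda/\log\lambda$ is the classical critical regularity for normal forms of contractions (Sternberg, 1957; Guysinsky and Katok, 1998; Kalinin, 2020). Our estimate of the $r$-th derivative is borrowed from that theory, and stepwise polynomial approximation also underlies Yomdin (1987). What is new is a construction that runs forward in time from noisy data, and a proof that the same ratio is a threshold for sample complexity.

The hard instance is modeled on Feistel networks (Luby and Rackoff, 1988), and its analysis uses an identical-until-bad coupling (Bellare and Rogaway, 2006). It is related in spirit to the fixed-point lower bounds of Hirsch et al. (1989).

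## 2 Setting

We work in discrete time, with a known initial state $x_0$ and unknown dynamics
$$x_k=F_k(x_{k-1},u_k),\qquad k\in[K],\quad x_k\in\mathbb R^{d_x},\ u_k\in\mathbb R^{d_u}.$$
A continuous-time system under zero-order hold has this form. Let $z_k=(x_k,u_k)$, and let $Z(u)=z_{1:K}$ be the trajectory of the input $u=u_{1:K}$. The objective is $J(u)=\ell(Z(u))$.

**Assumption 2.1.** The cost $\ell\ge0$ is known and $C^2$, with $\alpha I\preceq\nabla^2\ell\preceq MI$ for some $\alpha>0$. Moreover, $J(0)\le\Delta$.

We call $u$ *feasible* if $J(u)\le\Delta$.

**Optimization Criterion.** Along $Z(u)$, set $[A_k\ B_k]=DF_k(x_{k-1},u_k)$. Let $\mathcal T(u)$ be the space of solutions $\delta z_{1:K}$ of
$$\delta x_k=A_k\,\delta x_{k-1}+B_k\,\delta u_k,\qquad\delta x_0=0.\tag{2.1}$$
The matrix $A_1$ plays no role, and we take it and its estimates to be zero.

**Definition 2.1** (Pfrommer et al., 2023). An input $u$ is an $\epsilon$-$\mathtt{JSP}$ if $J(u)\le\min_{v\in\mathcal T(u)}\ell(Z(u)+v)+\epsilon$.

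**Oracle Model.** The learner interacts with the system only through rollouts from $x_0$.

**Oracle 2.1.** Given $u$, the oracle returns $x_{1:K}$ plus independent $\mathcal N(0,\sigma^2I)$ noise.

The oracle of Pfrommer et al. can also apply linear feedback, and it reports the applied inputs exactly. We omit that report because, with suitable gains, it reveals the states without noise. Our upper bound uses neither feature. Allowing feedback would not affect Theorem 2, where only $u_1$ influences the state.

**Notation.** Let $d=d_x+d_u$. Unadorned norms are Euclidean or the induced operator norms. A *plan* is any sequence $y=(y_k^x,y_k^u)_{k\in[K]}$, with the convention $y_0^x=x_0$. Its *defect* is
$$\mathrm{def}(y)_k=y_k^x-F_k(y_{k-1}^x,y_k^u).$$
The derivative of $\mathrm{def}$ at $Z(u)$ is denoted by $C$, so that $\mathcal T(u)=\ker C$. To *measure* a quantity to a given accuracy is to average enough rollouts to attain that accuracy with high probability.

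## 3 Algorithm

Algorithm 1 performs projected gradient descent on the set of trajectories. Each step produces a plan with a small defect. Applying the plan's inputs directly could amplify that defect by a factor of order $\Lambda^K$. The subroutine $\mathrm{Track}$ instead finds an input whose true trajectory stays near the plan. The parameters are specified in Section 4.

**Algorithm 1: Trajectory Optimization.** Start from $u=0$, and repeat:

1. Measure $Z(u)$ to accuracy $s^2/(2M)$, obtaining $\hat z$.
2. Obtain $\hat C$ from $\mathrm{Track}(\hat z,\,s^{2/r})$.
3. Let $\hat\nabla$ be the orthogonal projection of $\nabla\ell(\hat z)$ onto $\ker\hat C$. If $\|\hat\nabla\|\le\sqrt{\alpha\epsilon/2}$, return $u$.
4. Replace $u$ by the input returned by $\mathrm{Track}\big(\hat z-s\hat\nabla/\|\hat\nabla\|,\ (c_1s^2)^{1/r}\big)$.

The subroutine maintains an ellipsoid $\mathcal B_k$ and a map $\psi_k$ from $\mathcal B_k$ to input sequences of length $k$. The input $\psi_k(\xi)$ brings the state close to $y_k^x+\xi$. When $k=1$, the variable $\xi$ in line 1 is absent and $\psi_0$ is the empty sequence.

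**Algorithm 2: $\mathrm{Track}(y,\eta)$.** For $k=1,\dots,K$:

1. For $w=(\xi,\upsilon)$, let $G_k(w)$ be the value of $x_k-y_k^x$ under the inputs $(\psi_{k-1}(\xi),\,y_k^u+\upsilon)$. Define $|w|_k^2=\lambda^2\|\xi\|_{k-1}^2+\|\upsilon\|^2$.
2. Set $t=\eta/(r\lambda\bar\kappa)$. Measure $G_k(t\beta)$ to accuracy $\eta^r$ for every multi-index $\beta$ of order at most $r-1$. Let $\hat G_k$ be the interpolating polynomial of degree at most $r-1$, and set $[\hat A_k\ \hat B_k]=D\hat G_k(0)$.
3. Define
$$R_k\xi=\arg\min\{|w|_k:D\hat G_k(0)w=\xi\},\qquad\|\xi\|_k^2=\|\xi\|^2+|R_k\xi|_k^2,$$
and let $\mathcal B_k=\{\xi:\|\xi\|_k\le\eta\}$.
4. Using the local inverse near zero, set $P_k=(P_k^x,P_k^u)=R_k\circ(\hat G_k\circ R_k)^{-1}$. Define
$$\psi_k(\xi)=\big(\psi_{k-1}(P_k^x(\xi)),\ y_k^u+P_k^u(\xi)\big).$$

Return the input $\psi_K(0)$ and the operator $\hat C$ formed from the matrices $\hat A_k,\hat B_k$.

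For $r=2$, the maps $\hat G_k$, $P_k$ and $\psi_k$ are all affine.

## 4 Algorithm Analysis

Fix an integer $r\ge2$ and known constants $M,\kappa,\Lambda,\lambda\ge1$. We require the following along the trajectory of every feasible input.

**Assumption 4.1 (Smoothness).** Each $F_k$ is $C^r$. Within distance $1/M$ of $(x_{k-1},u_k)$, we have $\|D^jF_k\|\le M$ for $1\le j\le r$.

**Assumption 4.2 (Growth).** For $1\le j\le k\le K$, we have $\|A_k\cdots A_{j+1}\|\le\kappa\Lambda^{k-j}$.

**Assumption 4.3 (Steering).** For every $k\in[K]$ and $\xi\in\mathbb R^{d_x}$, some solution of (2.1) satisfies $\delta x_k=\xi$ and
$$\|\delta z_j\|\le\kappa\lambda^{-(k-j)}\|\xi\|\qquad\text{for all }j\le k.$$

Assumption 4.3 replaces the finite controllability window of Pfrommer et al. by an exponentially fading one. Appendix C treats finite windows and systems with $d_u<d_x$.

The assumption does not imply stabilizability. For example, suppose that $x_1=u_1$, that later inputs have no effect, and that all singular values of $A_2,\dots,A_K$ lie in $[\lambda,\Lambda]$. Then Assumptions 4.2 and 4.3 hold with $\kappa=2$. However, a unit error in $x_1$ grows to size at least $\lambda^{K-1}$ under every controller.

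**Definition 4.1 (Asymptotic Notation).** Let $\Gamma=\max\{1,\Lambda/\lambda^r\}^K$. The notation $\mathcal O_\star(\cdot)$ hides a polynomial in $K,d,M,\kappa,\Delta,1/\alpha,\Gamma$ whose degree and coefficients depend only on $r$.

Replacing $\Lambda$ by $\min\{\Lambda,M\}$, and then $\lambda$ by $\min\{\lambda,\Lambda^{1/r}\}$, preserves the assumptions and does not increase $\Gamma$. For the upper bound we therefore assume $\lambda\le M$. We set $\bar\kappa=4K\kappa$.

**Theorem 1.** *Let Assumptions 2.1 and 4.1–4.3 hold, and let $\epsilon,\delta\in(0,1)$. There are $c_0,c_1=\mathcal O_\star(1)$ such that, with probability at least $1-\delta$, Algorithm 1 with $s=\sqrt\epsilon/c_0$ returns a feasible $\epsilon$-$\mathtt{JSP}$ after*
$$\mathcal O_\star\Big(\frac1\epsilon+\frac{\sigma^2}{\epsilon^3}\log\frac2{\epsilon\delta}\Big)$$
*oracle calls. If $\Lambda\le\lambda^r$, then $\Gamma=1$ and this number is polynomial in the horizon.*

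In particular, for sufficiently smooth systems, a bound on the cost-to-go can be replaced by a bound on the cost of *arriving* at a state.

**Corollary 4.1.** *In place of Assumption 4.3, suppose that for every feasible input and all $k,\xi$, some solution of (2.1) has $\delta x_k=\xi$ and $\sum_{j\le k}\|\delta z_j\|^2\le\mu\|\xi\|^2$. If $r\ge2\mu\log\Lambda$, then Theorem 1 holds with $\Gamma=1$ and with $\kappa$ replaced by $\max\{\kappa,\sqrt\mu\}$.*

*Proof.* Take a solution minimizing the sum, and let $V_j=\sum_{i\le j}\|\delta z_i\|^2$. Each prefix is optimal for its own endpoint, so $V_j\le\mu\|\delta z_j\|^2$. Hence $V_{j-1}\le(1-1/\mu)V_j$, and
$$\|\delta z_j\|^2\le V_j\le\mu e^{-(k-j)/\mu}\|\xi\|^2.$$
This is Assumption 4.3 with $\lambda=e^{1/(2\mu)}$, for which $\lambda^r\ge\Lambda$. ∎

### 4.1 Analysis Overview

Theorem 1 follows from a standard descent argument and the following guarantee. Both are proved in Appendix A.

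**Proposition 4.1 (Tracking).** *There is $\eta_0=1/\mathcal O_\star(1)$ with the following property. Let $\bar u$ be feasible, let $\bar z=Z(\bar u)$, and let $\eta\le\eta_0$. Suppose that $\|y-\bar z\|\le\eta$ and $\|\mathrm{def}(y)\|\le\eta^r$. If all measurements attain their stated accuracy, then $\mathrm{Track}(y,\eta)$ is well defined, and its outputs satisfy*
$$\|Z(u)-y\|\le\mathcal O_\star(\eta^r),\qquad\|\hat C-C\|\le\mathcal O_\star\big(\eta^{r-1}+\|y-\bar z\|\big),$$
*where $C$ is evaluated at $\bar z$.*

The proof studies $h_k=G_k\circ P_k$, which sends a requested displacement to the displacement actually achieved. Since $\hat G_k\circ P_k=\mathrm{id}$, the error $h_k-\mathrm{id}$ is an interpolation error. It is therefore controlled by an $r$-th derivative, which satisfies
$$D^rh_k=(\partial_xF_k)\,D^rh_{k-1}[DP_k^x,\dots,DP_k^x]+\text{bounded terms}.$$
The left factor grows at rate $\Lambda$. In the norms of line 3, each of the $r$ right factors contracts by $1/\lambda$.

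## 5 Lower Bound

Our second theorem shows that no algorithm improves on the condition $\Lambda\le\lambda^r$.

**Theorem 2.** *Fix $r\ge2$, $\lambda>1$ and $\Lambda>\lambda^r$. There is $c>0$ such that the following holds for all sufficiently large $K$. There are a known quadratic cost and a random system with $d_x=d_u=4$ which always satisfy Assumptions 2.1 and 4.1–4.3, with*
$$\alpha=1,\qquad\kappa=6,\qquad M=2\Lambda^r,\qquad\Delta=(1-\lambda^{-2})^{-1}.$$
*If $\sigma\ge e^{-cK}$, every algorithm making at most $e^{cK}$ oracle calls returns a $\frac1{50}$-$\mathtt{JSP}$ with probability at most $e^{-cK}$.*

The case $\lambda=1<\Lambda$ follows by increasing $\lambda$ slightly. Together with Theorem 1, this shows that the worst-case complexity at a fixed positive noise level jumps from $K^{O(1)}$ to $e^{\Theta(K)}$ at the threshold.

The hard system has a switch $a\in\mathbb R$, a visible coordinate $p\in\mathbb R^2$, and a hidden coordinate $q\in\mathbb R$. After rescaling, it performs just two operations. First it adds a random staircase function $\rho(p)$ to $q$. Much later, if the switch is on, it subtracts $V(q)$ from $p$, where $V$ is a random polygonal curve. Every approximate $\mathtt{JSP}$ must turn the switch on and bring $p$ near zero. It must therefore approximately solve
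$$p=V(q+\rho(p)).$$
The learner can discover points of the curve $V$. But moving $p$ to such a point changes $\rho(p)$ by an unknown amount, which the noise conceals. The curve is then evaluated somewhere else. Appendix B gives the proof.

## A Formal Analysis

Appendix A.1 collects three tools, A.2 proves Proposition 4.1, and A.3 proves Theorem 1. The matrices $A_j,B_j$ are evaluated along a fixed feasible trajectory. The symbol $C_r$ denotes a constant depending only on $r$.

### A.1 Technical Tools

**Lemma A.1 (Robust steering).** *Suppose that $\|[\hat A_j\ \hat B_j]-[A_j\ B_j]\|\le1/\bar\kappa$ for $j\le k$. For all $e_{1:k}$ and $\xi$, the system*
$$\delta x_j=\hat A_j\delta x_{j-1}+\hat B_j\delta u_j+e_j,\qquad\delta x_0=0,\quad\delta x_k=\xi$$
*has a solution with*
$$\sum_{j\le k}\lambda^{2(k-j)}\|\delta z_j\|^2\le\bar\kappa^2\Big(\|\xi\|^2+\sum_{j\le k}\lambda^{2(k-j)}\|e_j\|^2\Big).$$
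*When $k=K$, both $C$ and $\hat C$ have right inverses of Euclidean norm at most $\bar\kappa$.*

*Proof.* Give the solutions and the data $(e,\xi)$ the displayed weighted norms, and first consider the true matrices. Assumption 4.3 handles the datum $\xi$ alone. To handle $e_j$ alone, take the solution steering to $-e_j$ at time $j$, replace its state at time $j$ by zero, and continue with zeros.

Each of these $k+1$ solutions has norm at most $\sqrt K\kappa$ times the norm of its datum. By superposition and Cauchy–Schwarz, the map $\delta z\mapsto(e,\xi)$ has a right inverse of norm at most $\sqrt{K(K+1)}\,\kappa\le\bar\kappa/2$.

Since $\lambda\ge1$, changing the matrices perturbs this map by at most $1/\bar\kappa$. A Neumann series gives the bound. For the last claim, note that Assumption 4.3 also holds with $\lambda=1$. ∎

**Lemma A.2 (Robust growth).** *If $\|A_i'-A_i\|\le1/(K\kappa)$ for $j<i\le k$, then $\|A_k'\cdots A_{j+1}'\|\le3\kappa\Lambda^{k-j}$.*

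*Proof.* Let $n=k-j$ and expand the product. A term containing $i$ perturbations has norm at most $\kappa^{i+1}(K\kappa)^{-i}\Lambda^{n-i}$. These bounds sum to $\kappa(\Lambda+1/K)^n\le3\kappa\Lambda^n$. ∎

**Lemma A.3 (Interpolation).** *Let $\mathcal D$ be a convex subset of the Euclidean $\eta$-ball containing the grid of Algorithm 2. Suppose that $\|D^rG_k\|\le L$ on $\mathcal D$, with $L\ge1$. Then on $\mathcal D$,*
$$\|D^j(G_k-\hat G_k)\|\le c_2L\eta^{r-j},\qquad0\le j<r,$$
*where $c_2=\mathcal O_\star(1)$ does not depend on $L$.*

*Proof.* The Taylor polynomial $T$ of degree $r-1$ at zero satisfies $\|D^j(G_k-T)\|\le L\eta^{r-j}$. Thus $U=\hat G_k-T$ has norm at most $2L\eta^r$ on the grid. Newton's interpolation formula gives
$$U(w)=\sum_{|\beta|<r}\binom{w/t}{\beta}U_\beta,$$
where $U_\beta$ is a forward difference of grid values, of norm at most $2^rL\eta^r$. There are $\mathcal O_\star(1)$ terms, and $\|w/t\|\le r\lambda\bar\kappa$ on $\mathcal D$. Differentiating $j$ times gives the claim. ∎

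### A.2 Proof of Proposition 4.1

Let $\mathcal D_k=\{w:|w|_k\le\eta\}$, and let $h_k=G_k\circ P_k$, with $h_0=0$. We prove the following by induction on $k$, for constants $H,H'=\mathcal O_\star(1)$:

- **(a)** $\|[\hat A_k\ \hat B_k]-[A_k\ B_k]\|\le\mathcal O_\star(\eta^{r-1}+\|y-\bar z\|)$, and $\|\xi\|\le\|\xi\|_k\le\bar\kappa\|\xi\|$.
- **(b)** $P_k(\mathcal B_k)\subset\mathcal D_k$ and $|P_k(0)|_k\le\mathcal O_\star(\eta^r)$. On $\mathcal B_k$, we have $|DP_k(\xi)\zeta|_k\le\|\zeta\|_k$ for all $\zeta$.
- **(c)** On $\mathcal B_k$, we have $\|D^j(h_k-\mathrm{id})\|\le H'\eta^{r-j}$ for $0\le j<r$.
- **(d)** On $\mathcal B_k$, we have $\|D^rh_k\|\le H$.

The order in which constants are chosen matters. The constants $c_3,c_4,c_5\ge1$ below do not depend on $H$ or $H'$. They determine $H$, then $H'$, and finally $\eta_0$. All hidden constants are uniform in $k$.

**Step 1: the fitted model.** On $\mathcal D_k$ we have $\xi\in\mathcal B_{k-1}$ and
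$$G_k(\xi,\upsilon)=F_k\big(y_{k-1}^x+h_{k-1}(\xi),\ y_k^u+\upsilon\big)-y_k^x.$$
For small $\eta$, (c) gives $\|h_{k-1}\|\le2\eta$ and $\|D^jh_{k-1}\|\le2$ for $1\le j<r$. The argument of $F_k$ is then within $4\eta$ of $(\bar x_{k-1},\bar u_k)$, so Assumption 4.1 applies. Let $A_k'$ be $\partial_xF_k$ at that argument. With $c_3=C_rM$, the chain rule gives
$$\|D^jG_k\|\le c_3\quad(1\le j<r),\qquad\|D^rG_k-A_k'D^rh_{k-1}\|\le c_3.\tag{A.1}$$
Here $D^rh_{k-1}$ acts on the $\xi$-components of its arguments.

By (a) at time $k-1$, the set $\mathcal D_k$ meets the conditions of Lemma A.3. Hence $E_k=G_k-\hat G_k$ satisfies, for small $\eta$,
$$\|D^jE_k\|\le c_2(MH+c_3)\,\eta^{r-j}\le1,\qquad0\le j<r.\tag{A.2}$$
It follows that $\|D^j\hat G_k(0)\|\le c_3+1$ for $j\ge1$, and that
$$\|\hat G_k(0)\|\le\|\mathrm{def}(y)\|+MH'\eta^r+\|E_k(0)\|\le\mathcal O_\star(\eta^r).$$
Also $DG_k(0)=DF_k\cdot\mathrm{diag}(Dh_{k-1}(0),I)$, where $DF_k$ is evaluated within $\|y-\bar z\|+H'\eta^r$ of $(\bar x_{k-1},\bar u_k)$. Together with (c) and (A.2), this proves the first part of (a).

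**Step 2: the norm.** For small $\eta$, Lemma A.1 now applies. In particular, $D\hat G_k(0)$ is onto. Unrolling line 3 shows that $\|\xi\|_k^2$ is the minimum of $\sum_{j\le k}\lambda^{2(k-j)}\|\delta z_j\|^2$ over solutions of the estimated linearization ending at $\xi$. This proves the second part of (a). Consequently $\|R_k\|\le\bar\kappa$, and
$$|R_k\xi|_k^2=\|\xi\|_k^2-\|\xi\|^2\le(1-\bar\kappa^{-2})\|\xi\|_k^2.\tag{A.3}$$

**Step 3: the inverse.** The polynomial $Q=\hat G_k\circ R_k$ satisfies $\|Q(0)\|\le\mathcal O_\star(\eta^r)$ and $DQ(0)=I$. Its nonconstant coefficients are $\mathcal O_\star(1)$, independently of $H$ and $H'$.

For small $\eta$ and $\|\xi\|\le2\eta$, the map $\zeta\mapsto\xi+\zeta-Q(\zeta)$ is a $\frac12$-contraction of the ball of radius $3\eta$. Its fixed point defines the local inverse $\varphi(\xi)$, and
$$\|\varphi(0)\|\le\mathcal O_\star(\eta^r),\qquad\|D\varphi-I\|\le\mathcal O_\star(\eta).$$
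Differentiate $Q\circ\varphi=\mathrm{id}$ repeatedly and use $\|(DQ)^{-1}\|\le2$. This gives $\|D^jP_k\|\le c_4=\mathcal O_\star(1)$ for $1\le j\le r$.

By (A.3), for small $\eta$ we have
$$|DP_k(\xi)\zeta|_k\le\big(1-\tfrac14\bar\kappa^{-2}\big)\|\zeta\|_k.$$
On $\mathcal B_k$, therefore, $|P_k(\xi)|_k\le\mathcal O_\star(\eta^r)+(1-\frac14\bar\kappa^{-2})\eta\le\eta$. This proves (b).

**Step 4: the inherited error.** Since $\hat G_k\circ P_k=\mathrm{id}$, we have
$$h_k=\mathrm{id}+E_k\circ P_k.$$
By (A.2) and the chain rule, (c) holds with $H'=C_rc_4^rc_2(MH+c_3)$.

The degree of $\hat G_k$ is less than $r$, so $D^rE_k=D^rG_k$. The lower derivatives of $E_k$ have norm at most one. Combining these facts with (A.1), and writing $S_k=DP_k^x(\xi)$, we obtain
$$D^rh_k(\xi)=A_k'\,D^rh_{k-1}(P_k^x(\xi))[S_k\,\cdot,\dots,S_k\,\cdot]+Y_k,\qquad\|Y_k\|\le c_5:=C_rc_3c_4^r.$$

The same identity holds at all earlier times. Unroll it along the points $\xi_k=\xi$ and $\xi_{j-1}=P_j^x(\xi_j)$, which remain in their ellipsoids by (b). By (b) we also have $\|S_j\zeta\|_{j-1}\le\lambda^{-1}\|\zeta\|_j$, so (a) gives
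$$\|S_{j+1}\cdots S_k\|\le\bar\kappa\lambda^{-(k-j)}.$$
Since $\|A_j'-A_j\|\le4M\eta$ for $j\ge2$, Lemma A.2 applies. Thus
$$\|D^rh_k(\xi)\|\le3\kappa\bar\kappa^rc_5\sum_{j=1}^k\Big(\frac{\Lambda}{\lambda^r}\Big)^{k-j}\le3K\kappa\bar\kappa^rc_5\Gamma=:H.$$
This proves (d) and completes the induction.

**Step 5: the output.** Set $\xi_K=0$ and $(\xi_{k-1},\upsilon_k)=P_k(\xi_k)$. By (b),
$$\max\{\|\xi_{k-1}\|_{k-1},\|\upsilon_k\|\}\le\|\xi_k\|_k+\mathcal O_\star(\eta^r).$$
Hence all $\xi_k$ and $\upsilon_k$ have norm $\mathcal O_\star(\eta^r)$. The input $u=\psi_K(0)$ satisfies $Z(u)_k-y_k=(h_k(\xi_k),\upsilon_k)$, so (c) gives the tracking bound. The bound on $\hat C$ follows from (a). ∎

### A.3 Concluding the Proof of Theorem 1

Suppose that all measurements attain their stated accuracy. Let $g=\sqrt{2\alpha\epsilon}$, and consider a feasible iterate $u$ with trajectory $\bar z$. Smoothness and nonnegativity of $\ell$ give $\|\nabla\ell(\bar z)\|\le\sqrt{2M\Delta}$. Every smallness condition on $s$ below holds for a sufficiently large $c_0=\mathcal O_\star(1)$.

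Since $\|\mathrm{def}(\hat z)\|\le s^2$, Proposition 4.1 gives $\|\hat C-C\|\le\mathcal O_\star(s)$. Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the two kernels. By Lemma A.1,
$$\|\hat\Pi-\Pi\|\le\|(I-\Pi)\hat\Pi\|+\|(I-\hat\Pi)\Pi\|\le2\bar\kappa\|\hat C-C\|.$$
Therefore $\|\hat\nabla-\Pi\nabla\ell(\bar z)\|\le\mathcal O_\star(s)\le g/2$.

If the algorithm stops, then $\|\Pi\nabla\ell(\bar z)\|\le g$. For every $v\in\mathcal T(u)$, strong convexity gives
$$\ell(\bar z+v)\ge J(u)-g\|v\|+\tfrac\alpha2\|v\|^2\ge J(u)-\epsilon.$$
Thus $u$ is an $\epsilon$-$\mathtt{JSP}$.

Otherwise, let $y=\hat z-s\hat\nabla/\|\hat\nabla\|$, so that $\|y-\bar z\|\le2s$. Since $\hat C\hat\nabla=0$,
$$\|\mathrm{def}(y)\|\le\|C(y-\bar z)\|+2Ms^2\le c_1s^2$$
for some $c_1=\mathcal O_\star(1)$. Taking $c_1\ge2^r$ ensures that Proposition 4.1 applies in line 4. The new input $u^+$ then satisfies $\|Z(u^+)-y\|\le\mathcal O_\star(s^2)$. Hence
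$$J(u^+)\le J(u)-s\|\hat\nabla\|+\mathcal O_\star(s^2)\le J(u)-sg/4.$$

All iterates are therefore feasible, and there are at most $1+4\Delta/(sg)=\mathcal O_\star(1/\epsilon)$ iterations. Each makes $\mathcal O_\star(1)$ measurements to accuracy $\epsilon/\mathcal O_\star(1)$. By Gaussian concentration and a union bound, $\mathcal O_\star(1+\sigma^2\epsilon^{-2}\log\frac2{\epsilon\delta})$ fresh rollouts per measurement make them all accurate with probability at least $1-\delta$. ∎

## B Proof of the Lower Bound

### B.1 A Hard Search Problem

Fix a smooth function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. For a positive integer $W$, draw independently:

- *increments* $X_{l,j}$, uniform on $[W]$, for $l\in\{1,2\}$ and integers $-2W\le j<2W$;
- *vertices* $V_i$, uniform on $[-W,W]^2$, for $i\in\mathbb Z$.

For $p\in\mathbb R^2$ and $t\in[i,i+1]$, define
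$$\rho(p)=\sum_{l,j}X_{l,j}\big(\theta(p_l-j)-\theta(-j)\big),\qquad V(t)=V_i+\theta(t-i)(V_{i+1}-V_i).$$
Both functions are smooth, with derivatives of orders $1$ to $r$ bounded by $C_rW$. Moreover, $\rho(0)=0$, $|\rho|\le4W^2$, and $\rho$ is integer-valued on $\mathbb Z^2$. Set $\Phi(p,q)=V(q+\rho(p))$.

**Lemma B.1.** *For any algorithm making $N$ adaptive exact queries to $\Phi$, the probability that some query satisfies $\|\Phi(p,q)-p\|\le1$ is at most $250N^2/W$.*

*Proof.* We may assume that the algorithm is deterministic and that $250N^2\le W$.

The *cell* of a query is $b\in\mathbb Z^2$, where $b_l$ is $\lfloor p_l\rfloor$ clipped to $[-2W,2W-1]$. Then
$$q+\rho(p)=\rho(b)+\tau,\qquad\tau=q+\sum_lX_{l,b_l}\theta(p_l-b_l).$$
Its *index* is $i=\rho(b)+\lfloor\tau\rfloor$. We strengthen the oracle so that it *exposes* $X_{1,b_1}$ and $X_{2,b_2}$, and returns the ordered pair $(V_i,V_{i+1})$. It does not return $i$. This answer determines $\Phi(p,q)$. We say that the query *uses* vertices $i$ and $i+1$.

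Call queries $n'<n$ *linked* if, in both coordinates, the first $n$ queries expose every increment between their cells, endpoints included. For linked queries, the exposed increments determine $i_n-i_{n'}$. Their cells differ by at most $N-1$ in each coordinate.

*Collisions.* A collision is an unlinked pair with $|i_n-i_{n'}|\le1$. Consider an ideal oracle which draws the increments as before but supplies the two vertices differently. If a linked earlier query used the required vertex, it copies the value given to the earliest such query. Otherwise it draws a fresh uniform point.

Until the first collision, this rule agrees with lazy sampling of the true vertices. The probability of a collision is therefore the same for both oracles.

The ideal transcript depends on the increments only through those that have been exposed. Conditioned on the transcript through the exposures of query $n$, the others remain independent and uniform. If $n'$ and $n$ are unlinked, one of these increments enters $i_n-i_{n'}$ with coefficient $\pm1$. That pair collides with probability at most $3/W$. The total collision probability is at most $2N^2/W$.

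*Near hits.* Return to the true oracle, and write $p^{(n)}$ for the $p$-component of query $n$. Call query $n$ a near hit if, for some $j\in\{i_n-1,i_n,i_n+1\}$, both of the following hold:

- no earlier query used vertex $j$ or vertex $j+1$;
- the segment $[V_j,V_{j+1}]$ passes within $3N$ of $p^{(n)}$.

Condition on all increments and all earlier answers. Then $p^{(n)}$ and $i_n$ are fixed, and the unused vertices are independent and uniform.

Take $\lceil W/N\rceil+1$ equally spaced points on a segment with unused endpoints. The segment has length at most $3W$, so a near hit puts one of these points within $5N$ of $p^{(n)}$. Each point has density at most $W^{-2}$, because one endpoint enters it with weight at least $\frac12$. The probability for one segment is thus at most
$$(W/N+2)\cdot25\pi N^2/W^2\le80N/W.$$
The total probability of a near hit is at most $240N^2/W$.

*Conclusion.* Suppose that query $n$ succeeds and that there is no collision. Let $n'\le n$ be the first query to use vertex $i_n$ or $i_n+1$. Then $|i_{n'}-i_n|\le1$, so either $n'=n$ or the two queries are linked.

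Success implies $\|p^{(n)}\|_\infty\le W+1$. Both cells then lie in $[-W-N,W+N]^2$, so neither was clipped, and $\|p^{(n)}-p^{(n')}\|\le2N$. The segment $[V_{i_n},V_{i_n+1}]$ passes within $1$ of $p^{(n)}$, and hence within $3N$ of $p^{(n')}$. So query $n'$ is a near hit. Adding the two probability bounds proves the lemma. ∎

### B.2 The System

Define
$$\nu=\frac{\log\Lambda}{\log\lambda}>r,\qquad\gamma=\frac{\nu-r}{r+1},\qquad m=\Big\lfloor\frac{\gamma(K-2)}{\nu-1}\Big\rfloor,\qquad\omega=\lambda^{-\gamma m},$$
and take $W=\lfloor\omega^{-1/5}\rfloor$. Then $\omega=e^{-\Theta(K)}$ and $m<K-2$. All inequalities below are for sufficiently large $K$.

With $n=K-k$, let $\Sigma_k=\mathrm{diag}(\lambda^{-n},\lambda^{-n_p},\lambda^{-n_p},\lambda^{-n_q})$, where
$$n_p=n+(\nu-1)\min\{n,m\},\qquad n_q=\gamma m+n+(\nu-1)\max\{n-m,0\}.$$
The diagonal entries of $L_k=\Sigma_k\Sigma_{k-1}^{-1}$ all belong to $\{\lambda,\Lambda\}$. Direct substitution gives
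$$\begin{aligned}k=2:&\quad n_q-rn_p=\gamma m+(r+1)\big(\gamma(K-2)-(\nu-1)m\big)\ge\gamma m,\\k=K-m:&\quad n_p-r\max\{n,n_q\}=(\nu-r-r\gamma)m=\gamma m.\end{aligned}\tag{B.1}$$

On $(a,p,q)\in\mathbb R\times\mathbb R^2\times\mathbb R$, define
$$\phi_2(a,p,q)=(0,0,\rho(p)),\qquad\phi_{K-m}(a,p,q)=(0,-\theta(a)V(q),0),$$
and let $\phi_k=0$ for all other $k$. Put $f_k(x)=\Sigma_k\phi_k(\Sigma_k^{-1}x)$. The system has $x_0=0$ and
$$F_1(x,u)=u,\qquad F_k(x,u)=L_kx+f_k(L_kx)\quad(k\ge2).$$
Writing $u_1=\Sigma_1(a,p,q)$, its trajectory is
$$\Sigma_k^{-1}x_k=\begin{cases}(a,\ p,\ q),&k=1,\\(a,\ p,\ q+\rho(p)),&2\le k<K-m,\\(a,\ p-\theta(a)\Phi(p,q),\ q+\rho(p)),&k\ge K-m.\end{cases}\tag{B.2}$$
The cost is $\ell(z)=\frac12\|z-z^\star\|^2$. The reference has $x_k^\star=(\lambda^{k-K},0,0)$, $u_1^\star=x_1^\star$, and $u_k^\star=0$ for $k\ge2$.

**Verifying the assumptions.** By (B.1),
$$\|D^jf_k\|\le C_r\omega W^2\le\omega^{1/2},\qquad0\le j\le r.\tag{B.3}$$
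This gives Assumption 4.1 with $M=2\Lambda^r$. It also shows that the system is exponentially close in $C^r$ to a known linear one.

For $k\ge2$ we have $A_k=(I+Df_k)L_k$, and only two of the $f_k$ are nonzero. Hence
$$\|A_k\cdots A_{j+1}\|\le4\Lambda^{k-j},\qquad\|(A_k\cdots A_{j+1})^{-1}\|\le4\lambda^{-(k-j)}.$$
To steer to $\xi$, take $\delta x_j=(A_k\cdots A_{j+1})^{-1}\xi$ and $\delta u_1=\delta x_1$, with all other inputs zero. Thus Assumptions 4.2 and 4.3 hold with $\kappa=6$ at every input, feasible or not. The zero input has the zero trajectory, so $J(0)\le(1-\lambda^{-2})^{-1}$.

**Lemma B.2.** *Every $\frac1{50}$-$\mathtt{JSP}$ satisfies $\|\Phi(p,q)-p\|\le1$.*

*Proof.* Let $e=Z(u)-z^\star$. We have $(Ce)_1=0$, and for $k\ge2$,
$$(Ce)_k=f_k(L_kx_{k-1})-Df_k(L_kx_{k-1})\,L_ke^x_{k-1}.$$
Lemma A.1 uses only Assumption 4.3, which here holds at every input. With $\Pi$ the orthogonal projection onto $\mathcal T(u)$, that lemma and (B.3) give
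$$\|e-\Pi e\|\le\bar\kappa\|Ce\|\le2\bar\kappa\omega^{1/2}(1+\Lambda\|e\|)\le\tfrac1{10}(1+\|e\|).$$
The $\mathtt{JSP}$ condition reads $\frac12\|\Pi e\|^2\le\frac1{50}$. Therefore $\|e\|\le\frac15+\frac1{10}(1+\|e\|)$, so $\|e\|\le\frac13$.

Since $\Sigma_K=\mathrm{diag}(1,1,1,\omega)$, it follows that $a\ge\frac23$. Then $\theta(a)=1$, and (B.2) gives $\|p-\Phi(p,q)\|\le\frac13$. ∎

### B.3 Concluding the Proof of Theorem 2

Consider a modified oracle which omits the summand $\rho(p)$ from the last coordinate in (B.2). One call to it can be simulated with one exact query to $\Phi$. Since $n_q\ge\gamma m$ at all times, its mean differs from the true mean by at most $4W^2\omega\le\omega^{1/2}$ per time step, for every input.

Let $\sigma\ge\omega^{1/4}$, and let the algorithm make $N\le\omega^{-1/15}$ calls. For each fixed system, the chain rule bounds the relative entropy between the two transcript laws by $NK\omega/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $(NK\omega^{1/2})^{1/2}$.

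Under the modified oracle, count the algorithm's output as one further query to $\Phi$. By Lemmas B.1 and B.2, the success probability under the true oracle is at most
$$\frac{250(N+1)^2}{W}+(NK\omega^{1/2})^{1/2}\le\omega^{1/16}.$$
Choose $c>0$ so that $\omega^{1/16}\le e^{-cK}$ for all large $K$. Then $N\le e^{cK}$ and $\sigma\ge e^{-cK}$ imply the two conditions above, and the theorem follows. ∎

## C Discussion and Extensions

### C.1 Underactuated Systems and Finite Windows

Suppose that Assumption 4.3 holds only for $k\ge k_0$, a restriction that is necessary when $d_u<d_x$. Enlarge $M$ so that Assumption 4.1 also holds for the map $\Xi:u_{1:k_0}\mapsto x_{1:k_0}$. This costs a factor exponential in $k_0$ but independent of $K$. Theorem 1 then remains valid, with the following changes.

Merge the first $k_0$ steps into a single step with input $u_{1:k_0}$. The merged system satisfies Assumptions 4.1–4.3 with $\sqrt{k_0}\,\kappa$ in place of $\kappa$. Proposition 4.1 applies to it, since its proof uses neither the cost nor equality of the input dimensions.

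For the omitted states, $j<k_0$, define the defect as $y_j^x-\Xi_j(y^u_{1:k_0})$. Estimate the corresponding rows of $C$ to accuracy $\mathcal O_\star(s)$ by finite differences. The kernel of $C$ is still $\mathcal T(u)$. Each added row can be solved for its own variable $\delta x_j$, so $C$ and $\hat C$ still have right inverses of norm $\mathcal O_\star(1)$. Finally, if a plan has defect $\mathcal O_\star(s^2)$ and its inputs are tracked to that accuracy, then so are the omitted states. Appendix A.3 therefore applies.

Now suppose that every $\xi$ can be reached at every time $k\ge k_0$ using only the last $k_0$ inputs, with total input norm at most $\|\xi\|/\sqrt{\nu_{\rm ctrl}}$. This is the discrete form of the controllability assumption of Pfrommer et al. It gives Assumption 4.3 for $k\ge k_0$ with $\lambda=\sqrt\Lambda$, after multiplying $\kappa$ by $O(1+M\Lambda^{3k_0/2}\sqrt{k_0/\nu_{\rm ctrl}})$. A bounded window thus always lies on the polynomial side of the threshold, already for $r=2$.

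### C.2 Time-Invariant Dynamics

The threshold is the same for time-invariant systems with $\kappa=\mathrm{poly}(K)$. Add to the hard instance a clock $t_k=t_{k-1}+10+K^{-1}\tanh v_k$, with $t_0=0$ and a new input $v_k$. Replace $F_k$ by $\sum_j\chi(t_{k-1}-10(j-1))F_j$, where $\chi$ is smooth, equals one on $[-3,3]$, and vanishes outside $[-5,5]$. Add $\frac12\sum_k((t_k-10k)^2+v_k^2)$ to the cost.

Since $|t_k-10k|\le1$, near every trajectory the new system is the product of the old one and a known scalar system. Feasible inputs have $|v_k|\le\sqrt{2\Delta}$, so the clock can be steered in one step, and the assumptions hold with $\kappa=O(K)$. Rollouts of the product can be simulated from those of the old system. The $\mathtt{JSP}$ gaps of the two factors add, so the lower bound carries over.

### C.3 The Role of Noise, and Open Questions

With $\sigma=0$, the hard instance is solved in two rollouts. The choice $(a,p,q)=(1,0,0)$ reveals $V_0$, and $(1,V_0,0)$ reveals $\rho(V_0)$. Then $(1,V_0,-\rho(V_0))$ has exponentially small cost. Noise of size $e^{-cK}$ therefore raises the complexity of this instance from two rollouts to exponentially many.

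We have not optimized the polynomial in Theorem 1, and we do not treat process noise or the discretization error of continuous-time objectives. Just above the threshold, for fixed $r$ and $\lambda$, our bounds place the logarithm of the sample complexity between $\Omega((\nu-r)^2K)$ and $O((\nu-r)K)$ for large $K$. The correct dependence on $\nu-r$ remains open.
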